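\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}
\title{Faithful Simulation of Distributed Quantum Measurement from Pairwise
Independence: The Rate Region for Noisy Measurements and Almost All States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob share many copies of a state $\rho^{AB}$, and Bob has to
reproduce a function of their local measurement outcomes, together with its
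correlation with a reference system. They have one-way classical communication
and common randomness. We show that a block protocol that is correct on
\emph{pairs} of letters can be turned into a faithful simulation. This gives a
multi-letter achievable region for every state and every such measurement. We
prove a matching converse for almost every state, provided that the outcome is
subject to some uniform noise, however small. The usual multi-letter
expression, which optimizes over exact decompositions of the measurement, turns
out to be wrong: for every $\epsilon>0$ there are a measurement and an open set
of states for which it requires $1/\epsilon$ bits per copy while $\epsilon$
bits suffice.
\end{abstract}

\section{Introduction}
A receiver that needs only a function of distributed data can often manage with
much less communication than one that needs the data. For one sender and a
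receiver with side information, Orlitsky and Roche \cite{OR} found the optimum
rate. The version in which the receiver has to sample from a given conditional
distribution was solved by Yassaee, Gohari and Aref \cite{YGA}.

For quantum measurements the corresponding task is faithful simulation,
introduced by Winter \cite{Winter}. Its rate region is known when Alice alone
measures, also if Bob has quantum side information that he must leave intact
and both parties learn the outcome \cite{WHBH}. Achievable regions for two
senders are given in \cite{AHP}. H{\o}st-Madsen \cite{HM} posed the quantum
version of the Orlitsky--Roche problem, in which Bob's system is both side
information and part of what is measured. He obtained two achievable regions,
and asked for one region containing both and for a converse.

In the solved problems above the answer is an optimization over \emph{exact
decompositions}. Alice produces an auxiliary variable $W$, Bob produces the
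outcome from $W$ and what he holds, and the two steps together equal the target.
One would expect the same expression, taken over blocks of $k$ letters, to solve
the problem of \cite{HM}. For a per-letter distortion constraint, as in
\cite{LD}, such a multi-letter converse is immediate. For faithful simulation it
is not, because a good code is only approximately a decomposition. Admitting
approximate decompositions into the formula merely restates the problem: their
errors add up under repetition, so they do not certify any rate.

This paper shows that the expected answer is false, and replaces it. We call a
decomposition \emph{pairwise faithful} if two letters chosen at random from the
block have the correct joint state. The number of constraints in this condition
does not grow with $k$. The results are as follows.
\begin{itemize}
\item Every pairwise faithful decomposition gives an achievable region
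(Theorem~\ref{thm:ach}). The case $k=1$ contains both regions of \cite{HM}.
\item If the outcome is replaced by a uniformly random one with some positive
probability, these regions exhaust the optimum region for almost every state
(Theorem~\ref{thm:conv}).
\item Exact decompositions of all block lengths can miss the optimum rate by an
arbitrarily large amount on an open set of states. Any entangled state of full
rank, even a bound entangled one, gives rise to such an example
(Theorem~\ref{thm:gap}).
\end{itemize}
The characterization is multi-letter. The converse does not cover noiseless
measurements, and it allows an exceptional set of states of measure zero.

Several ingredients come from earlier work. The binning step follows \cite{YGA},
with quantum tools from \cite{RK,DW,RR}. The passage from pairs to blocks uses a
random permutation, which we analyze by an operator version of Hoeffding's
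decomposition \cite{Hoeffding}; see \cite{HNW} for related classical estimates.
Random permutations and the replacement of a small fraction of a block also
appear in \cite{Indep}, in connection with entanglement cost. The converse hides
test letters in a code, in the spirit of the traps of \cite{FK}. The example
uses Buscemi's way of turning an entangled state into an entangled measurement
operator \cite{Buscemi}. Whether every entangled state helps in channel coding
was studied in \cite{BWY}. The additional difficulty here is that the entangled
state belongs to the source, so the reference holds its purification and must
not notice that it has been used.

We use the notation and standard results of \cite{Wilde}. All systems are finite
dimensional, logarithms are binary, $h$ is the binary entropy,
$[n]=\{1,\ldots,n\}$, and $\pi$ is the maximally mixed state. On a bipartite
system, $\{P_c\}$ denotes a fixed product of two local POVMs whose elements form
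a basis of the Hermitian operators. Its dual basis is $\{F_c\}$, so that
\begin{equation}\label{eq:dual}
 L=\sum_c\Tr\{F_cL\}P_c=\sum_c\Tr\{P_cL\}F_c\qquad\text{for all }L.
\end{equation}

\section{Problem Statement}
Let $\phi^{EAB}$ purify $\rho^{AB}$, where the reference $E$ has dimension
$\operatorname{rank}\rho$. As in \cite{HM}, the measurement is
\begin{equation}\label{eq:form}
 \Lambda_z=\sum_{u\in\mathcal U,\,v\in\mathcal V:\,g(u,v)=z}
 \Lambda^A_u\otimes\Lambda^B_v,\qquad z\in\mathcal Z,
\end{equation}
for local POVMs $\Lambda^A,\Lambda^B$ and a function $g$. In the \emph{direct
protocol} Alice measures $u$ and sends it. We call $Q=EZ$ an output letter. Its
ideal state is
\[
 \theta=\sum_z\Tr_{AB}\{\Lambda_z\phi\}\otimes\proj z .
\]

In a code of length $n$, Alice and Bob share a uniform seed with at most $2^{nS}$
values. Alice measures $A^n$ with a POVM that depends on the seed and has at most
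$2^{nR}$ outcomes, and she sends the outcome. Bob measures $B^n$ with a POVM that
depends on the seed and the message, and obtains $z^n$. His measurement may be
collective, as is the sequential decoder of \cite{HM}. If $\tilde\Lambda$ is the
resulting POVM and $\tilde\theta$ the resulting state of $Q^n$, the error is
\[
 \|\tilde\theta-\theta^{\otimes n}\|_1
 =\sum_{z^n}\|\sqrt\omega(\tilde\Lambda_{z^n}-\Lambda_{z^n})\sqrt\omega\|_1,
 \qquad\omega=\rho^{\otimes n}.
\]
The region $\cR(\rho,\Lambda)$ is the closure of the set of pairs $(R,S)$ for
which the error can be made to vanish as $n\to\infty$.

\begin{definition}
A $k$-letter \emph{decomposition} consists of a finite POVM $\{M_w\}$ on $A^k$
and, for each $w$, a POVM $\{N_{z^k|w}\}$ on $B^k$. Let $\Theta$ be the state of
$Q^k$ that it produces from $\phi^{\otimes k}$. The decomposition is
\emph{exact} if $\Theta=\theta^{\otimes k}$. It is \emph{pairwise faithful} if
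\begin{equation}\label{eq:pair}
 \sum_{i}\big(\Theta^{Q_i}-\theta\big)=0,\qquad
 \sum_{i\neq j}\big(\Theta^{Q_iQ_j}-\theta\otimes\theta\big)=0,
\end{equation}
where the second sum is over ordered pairs.
\end{definition}

The first condition implies that $\Theta$ is supported on the support of
$\theta^{\otimes k}$, and that
\[
 D:=D(\Theta\|\theta^{\otimes k})=kH(\theta)-H(\Theta).
\]

\begin{definition}
$\cR_2(\rho,\Lambda)$ is the closure of the set of pairs $R,S\ge0$ such that,
for some $k$ and some pairwise faithful $k$-letter decomposition,
\begin{align}
 kR&\ge I(W;E^k|B^k),\label{eq:R}\\
 k(R+S)&\ge\max\{I(W;E^kB^k),\,I(W;E^kZ^k)\}-I(W;B^k)+D.\label{eq:RS}
\end{align}
Terms containing $B^k$ are evaluated before Bob measures. The region
$\cR_{\rm ex}(\rho,\Lambda)$ is defined in the same way with exact
decompositions, for which $D=0$.
\end{definition}

\begin{thm}\label{thm:ach}
For every state and every measurement (\ref{eq:form}),
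$\cR_2(\rho,\Lambda)\subseteq\cR(\rho,\Lambda)$.
\end{thm}

\begin{example}
Let $k=1$, and let $W$ be a random independent set of the characteristic graph
that contains $U$, as in \cite{OR,HM}. Take $M_w=\sum_up(w|u)\Lambda^A_u$, and
let Bob measure $V$ and compute $g(U,V)$ from $(W,V)$. This decomposition is
exact. The first region of \cite{HM} is
\[
 R\ge I(W;EB)-I(W;BW_B),\qquad R+S\ge H(W)-I(W;BW_B),
\]
where $BW_B$ results from a measurement on $B$. The second is
\[
 R\ge I(U;EB)-I(W;V),\qquad R+S\ge I(W;U)-I(W;V).
\]
Each subtracted term is at most $I(W;B)$. Since $W$ depends on the rest only
through $U$, we have $I(W;EB)\le I(U;EB)$, and both terms of the maximum in
(\ref{eq:RS}) are at most $I(W;U)\le H(W)$. Both regions are therefore contained
in (\ref{eq:R})--(\ref{eq:RS}), and in particular in $\cR_{\rm ex}$.
\end{example}

\begin{definition}
A measurement is \emph{noisy} if
$\Lambda_z=(1-\nu)\Lambda^0_z+\nu I/|\mathcal Z|$ for some $0<\nu\le1$ and some
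$\Lambda^0$ of the form (\ref{eq:form}).
\end{definition}

A noisy measurement is itself of the form (\ref{eq:form}), because Bob can
include coin flips in $v$.

\begin{thm}\label{thm:conv}
Let $\Lambda$ be noisy. Then $\cR(\rho,\Lambda)=\cR_2(\rho,\Lambda)$
\begin{enumerate}
\item[(a)] for all $\rho$ outside a set of Lebesgue measure zero;
\item[(b)] for all but countably many states on each segment
$(1-s)\rho_0+s\pi$, $0\le s\le1$;
\item[(c)] for every $\rho$ in the interior of the set of separable states.
\end{enumerate}
Moreover, for every $\rho$, any pair that is achievable with error $o(1/n)$
belongs to $\cR_2(\rho,\Lambda)$.
\end{thm}

Bob can add noise to his output, so the theorem also gives an outer bound for
the noiseless measurement $\Lambda^0$. The last result shows that $\cR_2$ cannot
be replaced by $\cR_{\rm ex}$.

\begin{thm}\label{thm:gap}
Let $\sigma^{A'B'}$ be any entangled state of full rank, and let $\epsilon>0$.
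There are systems $A_1,B_1$, a noisy binary measurement $\Lambda$ acting only on
$A_1B_1$, and an open neighborhood of $\pi^{A_1B_1}\otimes\sigma$ such that, for
every state $\rho$ in that neighborhood, with $A=A_1A'$ and $B=B_1B'$,
\[
 (\epsilon,0)\in\cR(\rho,\Lambda),\qquad\text{whereas}\qquad
 R\ge1/\epsilon\ \text{ for all }(R,S)\in\cR_{\rm ex}(\rho,\Lambda).
\]
\end{thm}

\section{Proof of Theorem \ref{thm:ach}}
Fix a pairwise faithful decomposition and $\beta>0$. Write $n=kt+m$ with
$t=\lfloor n/(k+\beta)\rfloor$, so that $m\ge\beta t$. Alice and Bob permute
their letters at random. They simulate the decomposition on $t$ blocks and use
the direct protocol on the other $m$ letters. Bob then undoes the permutation.
Three things have to be shown:
\begin{itemize}
\item $\Theta^{\otimes t}$ can be simulated at the stated rates, apart from the
term $D$.
\item A uniform permutation makes the output close to $\theta^{\otimes n}$.
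\item About $tD$ bits of common randomness suffice for the permutation.
\end{itemize}

\subsubsection{Simulating the blocks}
In this step $E,B,Z$ denote whole blocks. We use two facts about a
classical-quantum state of $WC$ and a uniformly random function $J$ of $W^t$
with $\lceil2^{tr}\rceil$ values. Both hold on average over the function as
$t\to\infty$. If $r<H(W|C)$, the state of $JC^t$ approaches in trace norm one in
which $J$ is uniform and independent of $C^t$ \cite{RK,Tom}. If $r>H(W|C)$, then
$W^t$ can be decoded from $J$ and $C^t$ with vanishing error probability
\cite{DW,RR}.

Put $a=H(W|EB)$ and $a'=\min\{a,H(W|EZ)\}$. Suppose first that Alice measures
$W^t$ and computes independent random functions $J_0,J_1,J_2$ of it. Choose their
sizes so that $J_0$, $J_0J_1$ and $J_0J_1J_2$ have rates $(a'-\delta)^+$,
$(a-\delta)^+$ and $H(W|B)+\delta$. We can fix the functions so that, up to
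vanishing errors,
\begin{enumerate}
\item[(i)] $J_0J_1$ is uniform and independent of $E^tB^t$;
\item[(ii)] $W^t$ can be decoded from $J_0J_1J_2B^t$;
\item[(iii)] $J_0$ is uniform and independent of $E^tZ^t$.
\end{enumerate}
Bob decodes $W^t$ and then applies the POVMs $\{N_{z|w}\}$. By (ii), the gentle
measurement lemma and (iii), the state of $J_0E^tZ^t$ approaches
$\pi\otimes\Theta^{\otimes t}$.

Now let $J_0J_1$ be a shared uniform seed instead. Alice's system purifies
$E^tB^t$. By (i) and Uhlmann's theorem, for each value of the seed she has a
measurement with outcome $J_2$ such that the state of $J_0J_1J_2E^tB^t$ is
asymptotically the same as before. She sends $J_2$, and Bob proceeds as before.
Finally, fix a value of $J_0$ for which the conditional output approaches
$\Theta^{\otimes t}$. Per block, this code uses asymptotically at most
$I(W;E|B)+2\delta$ bits of communication and $a-a'$ bits of common randomness,
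and
\begin{equation}\label{eq:sum}
 I(W;E|B)+a-a'=\max\{I(W;EB),I(W;EZ)\}-I(W;B).
\end{equation}

\subsubsection{A random permutation restores independence}
Let $\cS$ denote the average over all permutations of the output letters. The
source is permutation invariant, so permuting the inputs and undoing the
permutation on $z^n$ applies $\cS$ to the output state.

\begin{lem}\label{lem:shuffle}
If $\Theta$ satisfies (\ref{eq:pair}) and $m\ge\beta t$, then
\[
 \big\|\cS(\Theta^{\otimes t}\otimes\theta^{\otimes m})
 -\theta^{\otimes(kt+m)}\big\|_1=O(m^{-1/2}),
\]
with a constant that depends only on $\Theta$ and $\beta$.
\end{lem}

\begin{proof}
Restrict each letter to the support of $\theta$. We may symmetrize $\Theta$,
since this does not change the left side. All its one- and two-letter marginals
are then correct. For $k\le2$ nothing remains to prove, so let $k\ge3$.

Give the operators on $Q^n$ the inner product
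$\langle X,Y\rangle=\Tr\{X^\dagger Y(\theta^{-1})^{\otimes n}\}$, with norm
$\|\cdot\|_\theta$. This norm is multiplicative under tensor products, and
$\|X\|_1\le\|X\|_\theta$ by Cauchy--Schwarz. Permutations act unitarily, so $\cS$
is an orthogonal projection. On one letter, $\theta$ is a unit vector whose
orthogonal complement consists of the traceless operators. On $n$ letters the
space is therefore an orthogonal sum of subspaces $\mathcal V_J$,
$J\subseteq[n]$, where $\mathcal V_J$ is spanned by products that are traceless
at the positions in $J$ and equal to $\theta$ elsewhere. If $Y\in\mathcal V_J$,
only permutations that preserve $J$ contribute to $\langle Y,\cS Y\rangle$. Hence
\begin{equation}\label{eq:contract}
 \|\cS Y\|_\theta^2\le\binom n{|J|}^{-1}\|Y\|_\theta^2 .
\end{equation}

The component of an operator in $\mathcal V_J$ is determined by its marginal on
$J$. Thus $\Theta=\theta^{\otimes k}+\Delta$, where
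$\Delta=\sum_{|J|\ge3}\Delta_J$ and $\Delta_J\in\mathcal V_J$. Put
$b=\max\{1,\sum_J\|\Delta_J\|_\theta\}$ and $\alpha=1/(30kb)$.

Assume first that $t\le\alpha n$, where $n=kt+m$. Expanding the tensor power,
\[
 \cS(\Theta^{\otimes t}\otimes\theta^{\otimes m})-\theta^{\otimes n}
 =\sum_{s=1}^t\binom ts\cS\big(\Delta^{\otimes s}\otimes\theta^{\otimes(n-ks)}\big).
\]
The components of $\Delta^{\otimes s}$ have $3s\le|J|\le ks\le n/2$. By
(\ref{eq:contract}) the norm of the sum is at most
\[
 \sum_{s=1}^t\binom ts b^s\binom n{3s}^{-1/2}
 \le\sum_{s=1}^t\left[\frac{etb}s\Big(\frac{3s}n\Big)^{3/2}\right]^s
 \le\sum_{s=1}^t\left[\frac12\sqrt{\frac sn}\right]^s\le\frac2{\sqrt n}.
\]

For general $t$, replace the copies of $\Theta$ by $\theta^{\otimes k}$ in groups
of at most $\lfloor\alpha m\rfloor$. The map $\cS$ is unchanged if one first
averages over permutations of one group together with the last $m$ letters.
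Tensoring with a state and applying $\cS$ do not increase the trace norm. Each
replacement therefore changes the output by at most $2/\sqrt m$. Since
$t\le m/\beta$, the number of groups stays bounded as $m\to\infty$.
\end{proof}

\subsubsection{The randomness needed for the permutation}
By the asymptotic equipartition property \cite[Ch.~6]{Tom}, there are states
$X_t$ with
\[
 \|X_t-\Theta^{\otimes t}\otimes\theta^{\otimes m}\|_1\to0,\qquad
 X_t\le2^{t(D+\delta)}\theta^{\otimes n}.
\]
The inequality gives
$X_t^{1/2}(\theta^{-1})^{\otimes n}X_t^{1/2}\le2^{t(D+\delta)}I$, and hence
$\|X_t\|_\theta^2\le2^{t(D+\delta)}$. Average $X_t$ over
$\lceil2^{t(D+2\delta)}\rceil$ independent uniform permutations. The expected
squared $\|\cdot\|_\theta$-distance from $\cS X_t$ is at most $2^{-t\delta}$. So
some fixed list of this many permutations can replace the uniform permutation,
with a vanishing change in the output.

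The last $m$ letters cost $m\log|\mathcal U|$ bits. Letting $\beta,\delta\to0$
and using (\ref{eq:sum}), we reach the point where (\ref{eq:R}) and
(\ref{eq:RS}) are both equalities. The rest of the region follows because Alice
can generate part of the seed herself and send it. \hfill$\square$

\section{Proof of Theorem \ref{thm:conv}}
We have to turn a good code into a pairwise faithful decomposition. Condition
(\ref{eq:pair}) says that every sum $\sum_iO_i$ of identical one-letter
observables has the correct mean and variance. A code with error $\epsilon_n$ can
miss that variance by order $\epsilon_nn^2$, while the correct value has order
$n$. Bob does not see the reference, so he need not know when the code has
failed. We let him find out by hiding test letters among the inputs. This changes
the source slightly, which is the reason for the exceptional set.

\begin{prop}\label{prop:test}
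Let $\Lambda$ be noisy. Let $\xi=\sum_{c\in\mathcal C}q_c\xi_c$, where the
$\xi_c$ are finitely many product states that span the Hermitian operators on
$AB$, and $q$ is a strictly positive distribution. For $0<\eta<1$ put
$\kappa(\eta)=h(\eta)+\eta\log(|\mathcal C||\mathcal U|)$. Then for every $\rho$,
\[
 (R,S)\in\cR\big((1-\eta)\rho+\eta\xi,\Lambda\big)\quad\Longrightarrow\quad
 (R+\kappa(\eta),S)\in\cR_2(\rho,\Lambda).
\]
\end{prop}

In this section all operators on output letters are Hermitian and block diagonal
in $z$. The noise is used only through the following lemma.

\begin{lem}\label{lem:adjust}
Let $\Lambda$ be noisy. There are $c_0>0$ and a fixed finite one-letter POVM for
Alice with the following properties. Given her outcome, Bob can produce the state
$\theta+X$ for any $X$ with $\Tr_ZX=0$ and $\|X\|_1\le c_0$. Given her outcomes
on two letters, he can produce $\theta\otimes\theta+X$ for any $X$ with
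$\Tr_{Z_1Z_2}X=0$ and $\|X\|_1\le c_0$.
\end{lem}

\begin{proof}
The map $L\mapsto\Tr_{AB}\{L\phi\}$ is a bijection from the Hermitian operators
on the support of $\rho$ to those on $E$. So
$X=\sum_z\Tr_{AB}\{L_z\phi\}\otimes\proj z$, with $L_z$ linear in $X$ and
$\sum_zL_z=0$. Alice flips a coin and reports it. With probability $1-\nu$ they
use the direct protocol for $\Lambda^0$. With probability $\nu$ they measure
$\{P_c\}$, Alice sends her part of $c$, and Bob outputs $z$ with probability
$|\mathcal Z|^{-1}+\nu^{-1}\Tr\{F_cL_z\}$. This is a distribution when $X$ is
small, and by (\ref{eq:dual}) the resulting POVM is $\{\Lambda_z+L_z\}$. On two
letters Bob departs from uniform noise only when both coins select it. He then
adds $\nu^{-2}\Tr\{(F_c\otimes F_{c'})L_{zz'}\}$ to the probability of $(z,z')$.
\end{proof}

We now prove the proposition. Since $\cR_2$ is closed, we may assume that there
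are codes for $\rho'=(1-\eta)\rho+\eta\xi$ with rates $(R,S)$ and errors at most
$\epsilon_n$, where $0<\epsilon_n\to0$. There are four steps:
\begin{itemize}
\item Test letters reveal the large fluctuations.
\item Bob cancels these on a few additional letters.
\item The remaining defects in (\ref{eq:pair}) are removed exactly.
\item The rates change only slightly.
\end{itemize}

\subsubsection{Test letters reveal the large fluctuations}
Alice and Bob hold $n$ copies of $\rho$. For each letter Alice draws and sends an
independent label $C_i$. It is $0$ with probability $1-\eta$, and
$c\in\mathcal C$ with probability $\eta q_c$. If $C_i=0$, the letter is fed to
the code. If $C_i=c$, they prepare $\xi_c$ locally and feed that to the code,
while the real letter is handled by the direct protocol. Let $\tilde Z_i$ be the
output of the code. Bob's output $Z_i$ is $\tilde Z_i$ if $C_i=0$, and the direct
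outcome otherwise. The messages have entropy at most $n(R+\kappa(\eta))$.

We compare this with the \emph{ideal experiment}, in which the code is replaced
by $\Lambda^{\otimes n}$. There the letters are iid and $Q_i$ has state $\theta$.
An input of the code, together with $E_i$, $C_i$ and the direct outcome, is an
extension of $\rho'$. It can therefore be obtained from a purification of $\rho'$
by acting on the purifying system. Hence the two experiments give states of
$(EZC\tilde Z)^n$ at distance at most $\epsilon_n$. In particular the actual
state $\Theta_n$ of $Q^n$ satisfies
\begin{equation}\label{eq:close}
 \|\Theta_n-\theta^{\otimes n}\|_1\le\epsilon_n .
\end{equation}

Choose Hermitian $G_c$ with $L=\sum_c\Tr\{L\xi_c\}G_c$ for all $L$, and define
operators on $Q$ by
\[
 \Omega(c,z)=\frac{1-\eta}{\eta q_c}\Tr_{AB}\{G_c\phi\}\otimes\proj z,\qquad
 \bar\Omega(c)=\sum_z\Tr\{\Lambda_z\xi_c\}\,\Omega(c,z).
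\]
Both are zero for $c=0$. Note that $\E\,\bar\Omega(C_i)=(1-\eta)\theta$. Bob
computes
\[
 \hat X=\sum_{i=1}^n\big(\Omega(C_i,\tilde Z_i)-\bar\Omega(C_i)\big),\qquad
 \tilde X=\hat X\,\one\big[\|\hat X\|_1>\epsilon_n^{-1/8}\sqrt n\big].
\]
These matrices always satisfy $\Tr_Z\hat X=\Tr_Z\tilde X=0$.

For the analysis, fix an observable $O=\sum_zO_z\otimes\proj z$ with
$\Tr\{O\theta\}=0$. The protocol does not depend on $O$. Measure $O$ on every
output letter, call the results $o_i$, and put
\[
 Y=\sum_io_i,\qquad\zeta=\big(Y-\Tr\{O\tilde X\}\big)/\sqrt n .
\]
We claim that
\begin{equation}\label{eq:var}
 \operatorname{Var}\zeta\to\Tr\{O^2\theta\}\qquad(n\to\infty).
\end{equation}

Let $d_i=o_i-\Tr\{O\,\Omega(C_i,\tilde Z_i)\}$, and let $\mathcal E$ be an event
that specifies $(C_j,\tilde Z_j,Z_j,o_j)$ for all $j\ne i$. Different letters are
prepared independently. So there are operators $L_z\ge0$ on the $i$th input of
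the code that represent the events $\mathcal E\cap\{\tilde Z_i=z\}$. When
$C_i\ne0$, the result $o_i$ has mean zero and is independent of the code.
Therefore
\[
 \E[d_i\one_{\mathcal E}]
 =(1-\eta)\sum_z\Big(\Tr\{(O_z\otimes L_z)\phi\}
 -\sum_c\Tr\{L_z\xi_c\}\Tr\{(O_z\otimes G_c)\phi\}\Big)=0 .
\]
This holds whatever measurement the code performs. In the expansion of
$\E(\sum_id_i)^4$, every term in which some index occurs exactly once thus
vanishes. At most $3n^2$ bounded terms remain. Moreover,
\[
 Y-\Tr\{O\hat X\}=\sum_id_i+\sum_i\Tr\{O\,\bar\Omega(C_i)\},
\]
and the last sum has bounded iid terms of mean zero. The left side therefore has
fourth moment at most a constant times $n^2$. Since
$\|\hat X-\tilde X\|_1\le\epsilon_n^{-1/8}\sqrt n$, there is a constant $c_1$
such that, in both experiments,
\begin{equation}\label{eq:fourth}
 \E\zeta^4\le c_1\epsilon_n^{-1/2}.
\end{equation}

Write $\E_0$ for expectation in the ideal experiment. There $\hat X$ is a sum of
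bounded iid terms of mean zero, so
$\E_0\|\tilde X\|_1^2\le\epsilon_n^{1/4}\E_0\|\hat X\|_1^4/n=o(n)$. Hence
$\E_0\zeta\to0$ and $\E_0\zeta^2\to\Tr\{O^2\theta\}$. By Cauchy--Schwarz, any
function $f$ of the recorded variables satisfies
\[
 |\E f-\E_0f|\le\sqrt{\epsilon_n(\E f^2+\E_0f^2)} .
\]
Taking $f=\zeta$ and $f=\zeta^2$ and using (\ref{eq:fourth}) proves
(\ref{eq:var}).

\subsubsection{Bob cancels the large fluctuations}
Fix $0<\beta<1$, and let $n$ be so large that $2\epsilon_n/\beta\le c_0$. Run the
protocol above independently on $t$ blocks, giving $\tilde X_b,Y_b,\zeta_b$ for
$b\in[t]$. Add $m=\lceil\beta tn\rceil$ letters on which Alice uses the POVM of
Lemma~\ref{lem:adjust}. Put
\[
 X_0=\sum_{i=1}^n(\Theta_n^{Q_i}-\theta),\qquad
 X^\circ=-\frac1m\sum_{b=1}^t\big(\tilde X_b-\E\tilde X+X_0\big).
\]
No protocol changes the marginal state of the reference, so $\Tr_ZX_0=0$, and
hence $\Tr_ZX^\circ=0$. Let $X=X^\circ$ if $\|X^\circ\|_1\le2\epsilon_n/\beta$,
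and $X=0$ otherwise. Bob knows $X$, and he produces $\theta+X$ independently on
each additional letter. Alice does not need to know $X$.

By (\ref{eq:close}), $\|\E X^\circ\|_1\le\epsilon_n/\beta$. For fixed $n$,
Hoeffding's inequality then shows that $\Pr[X\ne X^\circ]$ is exponentially small
in $t$. Since $\Tr\{OX_0\}=\E Y$, the sum $\Sigma$ of the results of $O$ on all
$tn+m$ letters is
\[
 \Sigma=\sqrt n\sum_{b=1}^t(\zeta_b-\E\zeta)
 +\sum_{j=1}^m\big(o'_j-\Tr\{OX\}\big)+m\Tr\{O(X-X^\circ)\},
\]
where $o'_j$ are the results on the additional letters. The first term has mean
zero and variance $tn\operatorname{Var}\zeta$. The second has mean zero given
everything recorded in the $t$ blocks, so it is uncorrelated with the first. Its
variance divided by $m$ differs from $\Tr\{O^2\theta\}$ by at most a constant
times $\epsilon_n/\beta$. The third term has exponentially small second moment.
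Consequently
\begin{equation}\label{eq:moments}
 \E\Sigma\to0,\qquad\frac{\E\Sigma^2}{tn+m}\to\Tr\{O^2\theta\}.
\end{equation}
Here and below, first $t\to\infty$ and then $n\to\infty$, with $\beta$ fixed.

\subsubsection{The remaining defects are removed exactly}
Let $\Theta$ denote the output state of the protocol built so far. The operator
$\sum_i(\Theta^{Q_i}-\theta)$ has zero partial trace over $Z$. It tends to zero,
because (\ref{eq:moments}) holds for every centered $O$. By
Lemma~\ref{lem:adjust} we can cancel it with one more independent letter. We now
have $k_1=tn+m+1$ letters, the first condition in (\ref{eq:pair}) holds, and
(\ref{eq:moments}) remains true.

For the enlarged state put
$\Xi=\sum_{i\ne j}(\Theta^{Q_iQ_j}-\theta\otimes\theta)$. This operator is
symmetric in its two letters, both its one-letter marginals vanish, and
$\Tr_{Z_1Z_2}\Xi=0$. For centered $O$,
\[
 \Tr\{(O\otimes O)\Xi\}=\E\Sigma^2-k_1\Tr\{O^2\theta\}=o(k_1).
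\]
By polarization, $\|\Xi\|_1=o(k_1)$. Lemma~\ref{lem:adjust} therefore lets us
append $p=\lceil\beta k_1\rceil$ independent pairs of letters, each in the state
$\theta\otimes\theta-\Xi/(2p)$.

The new letters have marginal $\theta$. The ordered pairs inside the $p$ new
groups contribute $-\Xi$ to the second sum in (\ref{eq:pair}). Pairs taken from
two different groups contribute zero in total, since the groups are independent
and each satisfies the first condition. Both conditions in (\ref{eq:pair}) now
hold exactly, with $k=k_1+2p$.

\subsubsection{The rates}
Let $W=(W_0,W_1)$, where $W_0$ collects the seeds and $W_1$ the messages. If we
regard $W_0$ as generated by Alice, the protocol is a $k$-letter decomposition.
Only $k-tn=O(\beta)k$ letters lie outside the $t$ blocks, and each needs a
bounded message. So
\[
 H(W_0)\le kS,\qquad H(W_1)\le k\big(R+\kappa(\eta)+O(\beta)\big).
\]
The seeds are independent of the source, and hence
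$I(W;E^k|B^k)\le I(W;E^kB^k)\le H(W_1)$. Both terms of the maximum in
(\ref{eq:RS}) are at most $H(W_0)+H(W_1)$. Finally, the Araki--Lieb inequality
gives $H(\Theta)\ge tH(\Theta_n)-(k-tn)\log\dim Q$, and (\ref{eq:close}) with
Fannes' inequality gives $H(\Theta_n)\ge nH(\theta)-o(n)$. Thus
$D/k\le O(\beta)+o(1)$. Letting $\beta\to0$ proves Proposition~\ref{prop:test}.

\subsubsection{The exceptional states}
Theorem~\ref{thm:ach} gives $\cR_2\subseteq\cR$. If $\rho$ is an interior
separable state, it is a mixture of $\pi$, with positive weight, and a separable
state. We may then take $\xi=\rho$ in the proposition and let $\eta\to0$. This
proves (c).

For (a) and (b), take $\xi_c=P_c/\Tr P_c$. Their strictly positive mixtures form
an open set $\mathcal G$ of states, which contains $\pi$. For rational $R,S$ and
rational $\gamma>0$, let
\[
 \mathcal B=\{\rho:(R,S)\in\cR(\rho,\Lambda),\
 (R+\gamma,S)\notin\cR_2(\rho,\Lambda)\}.
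\]
The region $\cR_2$ is closed, and $\cR$ is preserved by increasing the rates. So
every state with $\cR\ne\cR_2$ lies in one of these countably many sets. Choose
$\eta_0\in(0,1)$ so that $\kappa(\eta)\le\gamma$ for $\eta<\eta_0$. The
proposition gives
\begin{equation}\label{eq:porous}
 \big((1-\eta)\rho+\eta\mathcal G\big)\cap\mathcal B=\emptyset
 \qquad\text{for }\rho\in\mathcal B,\ 0<\eta<\eta_0 .
\end{equation}
The open set $(1-\eta)\rho+\eta\mathcal G$ also misses the closure of
$\mathcal B$, and it fills a fixed fraction of the ball of radius $2\eta$ around
$\rho$. Hence no point of $\mathcal B$ is a density point of that closure. By
Lebesgue's density theorem $\mathcal B$ is a null set, which proves (a). If two
points $s<s'<1$ of a segment in (b) lie in $\mathcal B$, then (\ref{eq:porous})
forces $s'-s\ge\eta_0(1-s)$. There are only countably many such points, which
proves (b).

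For the last assertion, start from codes for $\rho$ itself with
$\epsilon_n=o(1/n)$. Use no test letters and put $\tilde X=0$. Then
$\zeta^2\le n\|O\|^2$, so (\ref{eq:var}) follows directly from (\ref{eq:close}).
The other steps are unchanged. \hfill$\square$

\section{Proof of Theorem \ref{thm:gap}}
Let $A_0B_0$ be a copy of $A'B'$, and put $d=\dim A_0B_0$ and $d_0=\dim A_0$.
The identity is interior to the cone of separable operators, because
$I=\sum_cP_c$. The full transpose $\sigma^{\mathsf T}$ lies outside this closed
cone. So there is a least $r>0$ for which $T=\sigma^{\mathsf T}+rI$ is separable,
and $T$ lies on the boundary. A supporting hyperplane at $T$ gives a Hermitian
$\Upsilon$ with
\begin{equation}\label{eq:witness}
 \Tr\Upsilon=1,\qquad\Tr\{\Upsilon T\}=0,\qquad
 \Tr\{\Upsilon(M\otimes N)\}\ge0\quad\text{for }M,N\ge0 .
\end{equation}
Let $A_1=XA_0$ and $B_1=YB_0$, where $X$ and $Y$ have dimension $\ell$. With
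$\mu=1/(d+2r)$, define
\[
 K=\mu\sum_{x,y\in[\ell]}\proj{xy}\otimes\Big(T+\frac r2\one[x=y]\,I\Big),
 \qquad\Lambda^0_1=\lambda K,\quad\Lambda^0_0=I-\lambda K,
\]
and $\Lambda_z=(1-\nu)\Lambda^0_z+\nu I/2$. We will choose $\lambda$ small, then
$\ell$ large, and then $\nu$ small.

To see that $\Lambda^0$ has the form (\ref{eq:form}), write
$T=\sum_it_iM_i\otimes N_i$ with POVMs $\{M_i\},\{N_i\}$ and $t_i\ge0$. Alice
measures $(x,i)$ and Bob measures $(y,j)$. The output is $1$ with probability
$\lambda\mu(t_i\one[i=j]+\frac r2\one[x=y])$. This is at most one for all
$\lambda$ below a threshold independent of $\ell$, and the coin flips can be
included in Bob's outcome. It remains to show the following:
\begin{itemize}
\item $K$ can be implemented cheaply with the $A'B'$ parts of other letters,
without correlating the result with any single one of them.
\item This gives a pairwise faithful decomposition with small rates.
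\item Every exact decomposition has a large rate.
\end{itemize}

\subsubsection{Implementing $K$ with the help of other letters}
Let $\sigma'=\rho^{A'B'}$. For $\rho$ near $\pi\otimes\sigma$, this state is near
$\sigma$ and has full rank. We first construct an estimator. Measure $\{P_c\}$ on
$m$ copies of a state $\tau$, and let $n_c$ count the outcome $c$. The function
$\varphi_j(p)=\Pr[\mathrm{Bin}(m,p)\ge j]$ has derivative
$m\Pr[\mathrm{Bin}(m-1,p)=j-1]$. By Chebyshev's inequality,
$\mathrm{Bin}(m-1,p)$ puts mass at least $3/4$ on at most $3\sqrt m$ integers.
So, with $p_c=\Tr\{P_c\sigma'\}$, there is $j_c$ such that
$\varphi'_{j_c}(p_c)\ge\sqrt m/4$. Put
\[
 \hat\Delta=\sigma'-\sigma+\sum_c
 \frac{\one[n_c\ge j_c]-\varphi_{j_c}(p_c)}{\varphi'_{j_c}(p_c)}\,F_c .
\]
By (\ref{eq:dual}) and Taylor's theorem,
\begin{equation}\label{eq:est}
 \E_\tau\hat\Delta=\tau-\sigma+O(\|\tau-\sigma'\|^2).
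\end{equation}
Every value of the estimator satisfies
$\|\hat\Delta\|\le\|\sigma'-\sigma\|+O(m^{-1/2})$. Fix $m$ and a neighborhood of
$\sigma$, both depending only on $\sigma$, such that
$|\Tr\{F_c\hat\Delta^{\mathsf T}\}|\le r/2$ always holds.

The following procedure acts on $A_1B_1$ and on $m+1$ \emph{helper} systems
$A'B'$, taken in uniformly random order. It chooses one of three tests.
\begin{enumerate}
\item[(i)] With probability $\mu d$, Alice tests whether $A_0$ and her half of
the first helper are in the standard maximally entangled state. Bob does the same
on his side. He outputs $1$ if both tests succeed.
\item[(ii)] With probability $\mu r$, they measure $\{P_c\}$ on the other $m$
helpers, and Bob computes $\hat\Delta$. They also measure $\{P_c\}$ on $A_0B_0$.
On outcome $c$, Bob outputs $1$ with probability
$\frac12-\frac1r\Tr\{F_c\hat\Delta^{\mathsf T}\}$.
\item[(iii)] With probability $\mu r$, they choose a uniformly random function
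$f:[\ell]\to\{0,1\}$. Alice sends $f(x)$, and Bob outputs $1$ if it equals
$f(y)$.
\end{enumerate}
Given the random choices, Alice sends at most $b_0$ bits, where $b_0$ depends
only on $\sigma$. If the helpers are in the state $\tau^{\otimes(m+1)}$, the
operator on $A_0B_0$ for output $1$, given $x$ and $y$, is
\[
 \mu\tau^{\mathsf T}+\mu\Big(\frac r2I-\E_\tau\hat\Delta^{\mathsf T}\Big)
 +\frac{\mu r}2\big(1+\one[x=y]\big)I .
\]
By (\ref{eq:est}), the operator on $A_1B_1$ is therefore
$K+O(\|\tau-\sigma'\|^2)$.

Let $\Gamma(L)$ be the operator obtained by inserting $L$ for one helper and
$\sigma'$ for all the others. By symmetry it does not matter which helper is
chosen. The derivative at $\tau=\sigma'$ in a traceless direction $L$ is
$(m+1)\Gamma(L)$, and we have just seen that it vanishes. Since
$\Gamma(\sigma')=K$, linearity gives
\begin{equation}\label{eq:blind}
 \Gamma(L)=\Tr\{L\}\,K\qquad\text{for all }L .
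\end{equation}
So, once the other helpers are averaged out, the operator for output $1$ acts as
the identity on the remaining one.

\subsubsection{A pairwise faithful decomposition with small rates}
Let $k=2m+4$ and $\lambda\le1/k$. Choose a set of \emph{active} letters in $[k]$.
Each two-element set has probability $\lambda^2$, each singleton has probability
$\lambda-(k-1)\lambda^2$, and otherwise the set is empty. The letters are then
active pairwise independently, each with probability $\lambda$. An inactive
letter gets output $0$. An active letter runs the procedure above, using as
helpers the $A'B'$ parts of $m+1$ inactive letters. Two active letters use
disjoint sets of helpers.

Fix the active set and two letters, and average out all other letters and their
outputs. By (\ref{eq:blind}), the POVM on the two letters is a tensor product,
also when one of them is a helper of the other. Its factor is $\{I-K,K\}$ for an
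active letter and $\{I,0\}$ for an inactive one. Averaging over the active set
gives $\Lambda^0\otimes\Lambda^0$, so (\ref{eq:pair}) holds for $\Lambda^0$.

Let $W$ consist of the random choices and Alice's messages. The choices are
independent of the source, so $I(W;E^kB^k)\le k\lambda b_0$. Each output is $1$
with probability at most $\lambda$. Hence
\[
 I(W;E^kZ^k)\le k\lambda b_0+kh(\lambda),\qquad
 D\le kH(\theta)-H(E^k)\le kh(\lambda).
\]
Fix $\lambda$, independently of $\ell$, so that also
$\lambda b_0+2h(\lambda)\le\epsilon$. Theorem~\ref{thm:ach} gives
$(\epsilon,0)\in\cR(\rho,\Lambda^0)$. Bob can add the noise himself, so
$(\epsilon,0)\in\cR(\rho,\Lambda)$.

\subsubsection{Every exact decomposition has a large rate}
Let $\gamma$ be $d/2$ times the least eigenvalue of $\sigma$. It does not depend
on $\ell$, and $\rho\ge\gamma\pi^{AB}$ in a neighborhood of $\pi\otimes\sigma$.
Consider an exact $k$-letter decomposition for such a $\rho$. Since $\rho$ has
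full rank, exactness is the operator identity
\begin{equation}\label{eq:identity}
 \sum_wM_w\otimes N_{z^k|w}=\Lambda_{z^k}.
\end{equation}

Write $\rho=\gamma\pi+(1-\gamma)\rho''$, and split $\pi$ according to the value
of $x$. A measurement on $E_i$ realizes this ensemble. Its outcome $L_i$ is a
uniform $x\in[\ell]$ with probability $\gamma$, and $0$ otherwise. Put
$J_i=\one[L_i\ne0]$. Given $J^k$, the $L_i$ are independent of each other and of
$B^k$. Therefore
\begin{align}
 I(W;E^k|B^k)&\ge I(W;L^k|B^kJ^k)=I(WB^k;L^k|J^k)\nonumber\\
 &\ge\sum_iI(W;L_i|J_i)=\gamma\sum_iI(W;L_i|J_i=1).\label{eq:single}
\end{align}

Fix $i$. In (\ref{eq:identity}), sum over all $z^k$ with $z_i=1$. Insert $x,y$ in
$X_iY_i$, the state $\pi$ in $A'_iB'_i$, and the \emph{product} state
$\rho^A\otimes\pi^B$ in every other letter. This gives POVMs $\{M_{w|x}\}_w$ on
$A_0$ and operators $0\le N_{w,y}\le I$ on $B_0$ with
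\begin{equation}\label{eq:one}
 \sum_wM_{w|x}\otimes N_{w,y}
 =(1-\nu)\lambda\mu\Big(T+\frac r2\one[x=y]I\Big)+\frac\nu2I .
\end{equation}
Alice's marginal on the other letters is unchanged. The $i$th mutual information
in (\ref{eq:single}) is thus $I(W;X)$ for uniform $X$ and
$p(w|x)=\Tr M_{w|x}/d_0$.

For $p(w|x)>0$, let $\alpha_{w,x}=M_{w|x}/\Tr M_{w|x}$ and
$e_w(x,y)=\Tr\{\Upsilon(\alpha_{w,x}\otimes N_{w,y})\}$. By (\ref{eq:witness}),
$0\le e_w(x,y)\le\|\Upsilon\|_1$. Put $a=\lambda\mu r/(4d_0)$. For $\nu\le1/2$,
equations (\ref{eq:witness}) and (\ref{eq:one}) give
\begin{equation}\label{eq:two}
 \E\,e_W(X,X)\ge a,\qquad\E\sum_{y\ne X}e_W(X,y)\le\ell\nu .
\end{equation}
Partition the states of $A_0$ into finitely many cells such that, for every
$0\le N\le I$, the value $\Tr\{\Upsilon(\alpha\otimes N)\}$ varies by at most
$a/4$ on each cell. The number $c_2$ of cells does not depend on $\ell$, $k$ or
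$\nu$.

Given $W$ and the cell of $\alpha_{W,X}$, guess any $\hat x$ for which
$\alpha_{W,\hat x}$ lies in this cell and $e_W(\hat x,\hat x)>a/2$, if there is
one. By the first inequality in (\ref{eq:two}), a guess is made with probability
at least $a/(2\|\Upsilon\|_1)$. A wrong guess has $e_W(X,\hat x)\ge a/4$. By the
second inequality, this has probability at most $4\ell\nu/a$. For small $\nu$ the
guess is therefore correct with probability at least $a/(4\|\Upsilon\|_1)$.
Fano's inequality and (\ref{eq:single}) now give, for every $k$,
\[
 \frac1kI(W;E^k|B^k)\ge
 \gamma\Big(\frac a{4\|\Upsilon\|_1}\log\ell-1-\log c_2\Big).
\]
Choose $\ell$ so that the right side is at least $1/\epsilon$. Then choose
$\nu\in(0,1/2]$ with $4\ell\nu/a\le a/(4\|\Upsilon\|_1)$. \hfill$\square$

\section{Discussion of the Results}
In a classical converse, Bob's other letters are absorbed into the auxiliary
variable, and a good code becomes an exact one-letter decomposition. In the
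quantum problem those letters can be entangled with Alice's, and a code can use
them as a resource. An exact decomposition on a full-rank source has to remain
correct when that entanglement is taken away, as in (\ref{eq:one}). A faithful
simulation does not, and Theorem~\ref{thm:gap} shows that the difference is
unbounded. In particular, no converse can match the regions of \cite{HM} for all
sources, even after they are extended to blocks.

For noisy measurements and almost all states, Theorems~\ref{thm:ach} and
\ref{thm:conv} show that two moments are all that faithfulness demands of a block
protocol. Correlations among three or more letters can be removed by a
permutation, at a cost in common randomness only. The pair condition cannot be
dropped from Lemma~\ref{lem:shuffle}: if $\Theta$ consists of two equal random
bits, the number of ones has the wrong variance, and no permutation changes it.

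The converse uses noise in the measurement to make small corrections possible,
and a perturbation of the state to make room for test letters. We have not shown
that the exceptional set of states is empty. For noiseless measurements we obtain
only inner and outer bounds. We also have no bound on the block length $k$ needed
to approach the boundary of $\cR_2$, so the characterization is not an algorithm
for computing the region.

\begin{thebibliography}{99}
\bibitem{OR} A. Orlitsky and J. R. Roche, ``Coding for computing,''
\emph{IEEE Trans. Inf. Theory}, vol. 47, no. 3, 2001.
\bibitem{YGA} M. H. Yassaee, A. Gohari, and M. R. Aref, ``Channel simulation via
interactive communications,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 6,
2015.
\bibitem{Winter} A. Winter, ```Extrinsic' and `intrinsic' data in quantum
measurements: Asymptotic convex decomposition of positive operator valued
measures,'' \emph{Commun. Math. Phys.}, vol. 244, 2004.
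\bibitem{WHBH} M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, ``The
information-theoretic costs of simulating quantum measurements,''
\emph{J. Phys. A}, vol. 45, 453001, 2012.
\bibitem{AHP} T. A. Atif, M. Heidari, and S. S. Pradhan, ``Faithful simulation of
distributed quantum measurements with applications in distributed rate-distortion
theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2, 2022.
\bibitem{HM} A. H{\o}st-Madsen, ``Faithful simulation of distributed quantum
measurement with coding for computing,'' arXiv:2501.12271, 2025.
\bibitem{LD} Z. Luo and I. Devetak, ``Channel simulation with quantum side
information,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 3, 2009.
\bibitem{RK} R. Renner and R. K\"onig, ``Universally composable privacy
amplification against quantum adversaries,'' in \emph{Theory of Cryptography
Conference}, 2005.
\bibitem{DW} I. Devetak and A. Winter, ``Classical data compression with quantum
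side information,'' \emph{Phys. Rev. A}, vol. 68, 042301, 2003.
\bibitem{RR} J. M. Renes and R. Renner, ``One-shot classical data compression
with quantum side information and the distillation of common randomness or secret
keys,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 3, 2012.
\bibitem{Hoeffding} W. Hoeffding, ``A class of statistics with asymptotically
normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{HNW} Y. Han and J. Niles-Weed, ``Approximate independence of permutation
mixtures,'' arXiv:2408.09341, 2024.
\bibitem{Indep} ``The cost of independence in quantum state preparation and
channel simulation,'' arXiv:2612.29274, 2026.
\bibitem{FK} J. F. Fitzsimons and E. Kashefi, ``Unconditionally verifiable blind
quantum computation,'' \emph{Phys. Rev. A}, vol. 96, 012303, 2017.
\bibitem{Buscemi} F. Buscemi, ``All entangled quantum states are nonlocal,''
\emph{Phys. Rev. Lett.}, vol. 108, 200401, 2012.
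\bibitem{BWY} S. B\"auml, A. Winter, and D. Yang, ``Every entangled state
provides an advantage in classical communication,'' arXiv:1810.11431, 2018.
\bibitem{Wilde} M. M. Wilde, \emph{Quantum Information Theory}, 2nd ed.
Cambridge University Press, 2017.
\bibitem{Tom} M. Tomamichel, \emph{Quantum Information Processing with Finite
Resources}. Springer, 2016.
\end{thebibliography}
\end{document}
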